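# Sharp Dominance Conditions for L1-Norm Best-Fit Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact amount of coordinate dominance is determined that guarantees that the weighted-median algorithm finds an L1-norm best-fit line through the origin. Call $n$ points in $\mathbb R^m$ *$\rho$-dominated* if, in every point, the absolute values outside one common coordinate sum to at most $\rho$ times the absolute value of that coordinate. Brooks and Dulá stated that the algorithm is optimal whenever $\rho<1$. This is shown to be false when $k=\min\{m,n\}\ge4$. For $\rho\le1$ and $k\ge 2$, optimality is guaranteed if and only if $\rho\le\rho_k$, where $2\rho_k-1$ is the smallest positive value of a $\pm1$ matrix game of order at most $k-1$. The thresholds for $k=2,\dots,7$ are $1,1,2/3,3/5,5/9,9/17$, and $\rho_k=1/2+k^{-k/2}2^{\Theta(k)}$. For each $\rho\in[1/2,1]$, the algorithm's worst-case approximation factor over all sizes is also found. It is below $1.265$, compared with $2$ for unrestricted data. Finally, exact line fitting is proved NP-hard for every fixed $\rho>1/2$, whereas linear time suffices for $\rho\le1/2$.

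**Keywords.** L1-norm line fitting; weighted median; dominating coordinate; matrix games; rank-one approximation

## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^m$, with $m,n\ge2$. A line $\{\alpha v:\alpha\in\mathbb R\}$ is an *L1-norm best-fit line* if $v$ attains

$$\mathrm{OPT}=\min_{v\in\mathbb R^m,\ \alpha\in\mathbb R^n}\ \sum_{i=1}^n\|x_i-\alpha_iv\|_1. \tag{1}$$

This robust counterpart of the first principal component is NP-hard to compute [Gillis and Vavasis, 2018]. A standard estimate forces all points to keep the same coordinate when they are projected, which reduces the problem to weighted medians (Algorithm 1 below).

Brooks and Dulá [2019, Theorem 4] state that this estimate is optimal if some coordinate $j'$ satisfies $|x_{ij'}|>\sum_{j\ne j'}|x_{ij}|$ for all $i$. The points

$$(7,3,3,0),\quad(7,3,0,3),\quad(7,0,3,3),\quad(8,0,0,0) \tag{2}$$

are a counterexample. Preserving the first coordinate gives the first axis, with error $18$, and preserving any other coordinate gives error $27$. The line defined by $(7,3,3,3)$, with multipliers $1,1,1,0$, has error $17$. Their proof infers from their Theorem 2 that the multipliers are positive. That theorem only prevents a projection from overshooting the dominating coordinate, and it permits zero and negative multipliers.

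In this work, we find the sharp form of the condition. We measure dominance by the ratio $\rho$ of Definition 1 and prove the following.

- **Exact threshold (Theorem 3, the main result).** For $\rho\le1$, the algorithm is optimal on all $\rho$-dominated sets of $n$ points in $\mathbb R^m$ if and only if $\rho\le\rho_{\min\{m,n\}}$, where the threshold is given by a matrix game. In particular, the statement of Brooks and Dulá holds exactly when $\min\{m,n\}\le3$.
- **Exact approximation factor (Theorem 1).** For $1/2\le\rho\le1$, we compute the worst-case factor over all $m$ and $n$. Under the hypothesis of Brooks and Dulá it is $1.26469\ldots$.
- **Nonnegative data (Theorem 2).** Here it suffices that dominance be inherited by the weighted medians of the normalized points. If a data point lies on the dominating axis, this condition is also necessary for preserving that coordinate to be optimal under all rescalings of the points.
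- **Hardness (Theorem 4).** Problem (1) is NP-hard for every fixed $\rho>1/2$, and even for $\rho=1/2+1/m$. Unless P = NP, no polynomial-time algorithm has a dimension-free exactness threshold above $1/2$.

### 1.1 Notation and Definitions

We write $\|\cdot\|$ for the L1 norm, $\mathbf 1$ for the vector of ones, $e^1$ for the first unit vector, and $t_+=\max\{t,0\}$. The error of the line defined by $v$ is $F(v)=\sum_i\min_\alpha\|x_i-\alpha v\|$.

---

**Algorithm 1** Line fitting by weighted medians [Brooks et al., 2017, Brooks and Dulá, 2019].

1. For each $j$, solve $z_j=\min_{v:\,v_j=1}\sum_i\|x_i-x_{ij}v\|$. To do so, let each $v_\ell$, $\ell\ne j$, be a weighted median of the ratios $x_{i\ell}/x_{ij}$ with weights $|x_{ij}|$, omitting points with $x_{ij}=0$.
2. Return $z^*=\min_jz_j$ and the corresponding vector $v^*$.

---

For every $j$ we have $\mathrm{OPT}\le F(v^*)\le z^*\le z_j$. The guarantees in Theorems 1 and 3 bound $z_j$ for the dominating coordinate, and the matching examples bound $F(v^*)$. Both theorems therefore hold whether or not the points are reprojected onto the returned line.

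**Definition 1.** The data are *$\rho$-dominated* if there is a coordinate $j'$ such that $\sum_{j\ne j'}|x_{ij}|\le\rho|x_{ij'}|$ for all $i$.

We always take $j'=1$. Replacing a point by its negative changes none of the errors above, so we may write

$$x_i=w_i(1,y_i),\qquad w_i\ge0,\quad y_i\in\mathbb R^{m-1},\quad\|y_i\|\le\rho.$$

With $\phi_v(y)=\min_\alpha\|(1,y)-\alpha v\|$, this gives

$$z_1=\min_u\sum_iw_i\|y_i-u\|,\qquad F(v)=\sum_iw_i\phi_v(y_i). \tag{3}$$

Computing $z_1$ takes $m-1$ weighted medians, hence $O(nm)$ arithmetic operations.

**Definition 2.** For $w\in\mathbb R^n_+$, let $\operatorname{med}(w)$ be the vector whose $j$th coordinate is the minimizer of $t\mapsto\sum_iw_i|y_{ij}-t|$ nearest to zero. The *median radius* of the points is

$$r(y_1,\dots,y_n)=\max_{w\ge0}\|\operatorname{med}(w)\|.$$

The median radius of an empty list is zero.

One-sided derivatives give two properties of $u=\operatorname{med}(w)$.

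- **(M1)** If the points with $y_{ij}>t$ carry more than half of the weight, then $u_j>t$.
- **(M2)** If $u_j\ne0$, then the points with $y_{ij}/u_j\ge1$ carry more than half of the weight.

The *value* of a matrix $A$ is $\operatorname{val}(A)=\max_\lambda\min_j(\lambda^TA)_j=\min_p\max_i(Ap)_i$, where $\lambda$ and $p$ range over probability vectors.

**Definition 3.** Let $\gamma_\ell$ be the smallest positive value of a square $\pm1$ matrix of order at most $\ell$. For $k\ge2$, set $\rho_k=(1+\gamma_{k-1})/2$.

We use the following classical result.

**Proposition 1** [Shapley and Snow, 1950]. *If $\operatorname{val}(A)=\gamma\ne0$, then $A$ has a nonsingular square submatrix $B$ for which there are probability vectors $\lambda,p$ with $\lambda^TB=\gamma\mathbf 1^T$ and $Bp=\gamma\mathbf 1$. In particular, $\gamma=\operatorname{val}(B)=1/(\mathbf 1^TB^{-1}\mathbf 1)$.*

Thus a $\pm1$ matrix of positive value that has at most $\ell$ rows, or at most $\ell$ columns, has value at least $\gamma_\ell$.

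### 1.2 Previous Related Work

Projection with a common preserved coordinate was proposed by Tsagkarakis et al. [2016], Brooks et al. [2017], and Chierichetti et al. [2017]. Brooks and Dulá [2019] showed that these methods are equivalent and are exact for $m=2$. Chierichetti et al. proved the approximation factor $2$, and examples of Song et al. [2017] show that it is tight for unrestricted data. Ling and Brooks [2020] extended the method to a regularized objective.

Gillis and Vavasis [2018] proved that (1) is NP-hard for $\pm1$ matrices, and Seraghiti et al. [2026] treated the nonnegative problem. Randomized approximation schemes are also available [Ban et al., 2019, Mahankali and Woodruff, 2021]. They attain factors arbitrarily close to one at greater computational cost, but do not give exact solutions. We know of no earlier sharp dominance threshold, or of an earlier tight factor or hardness result for dominated data.

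Our proofs seek one point that is simultaneously close enough to every data point. This viewpoint is familiar from dominance in location theory [Wendell and Hurter, 1973] and from minimal points in normed spaces [Beauzamy and Maurey, 1977]. The asymptotic estimate of $\gamma_\ell$ rests on the ill-conditioned matrices of Alon and Vũ [1997] and their conversion into games by Hansen et al. [2013]. Our contribution on this point is that $\gamma_\ell$ governs line fitting exactly.

## 2 Properties of L1-Norm Projections and Weighted Medians

In this section we bound the distance from a point to a line (Section 2.1), bound the median radius (Section 2.2), and prove an inequality connecting the two (Section 2.3).

### 2.1 Only One Kind of Line Can Improve on the Medians

After scaling, every line is defined by a vector of one of two forms:

- *type I:* $v=(1,u)$ with $\|u\|\le1$;
- *type II:* $v=(c,b)$ with $\|b\|=1$ and $0\le c<1$.

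For a line of type II, put $f(y,\tau)=|1-c\tau|+\|y-\tau b\|$, so that $\phi_v(y)=\min_\tau f(y,\tau)$. Part (a) below is essentially one direction of Theorem 1 of Brooks and Dulá [2019].

**Proposition 2.**

*(a) For type I, $\phi_v(y)=\|y-u\|$.*

*(b) For type II, $f(y,\tau)\ge1-c\|y\|$ for all $\tau$, and $f(y,\tau)\ge1+c\|y\|$ for $\tau\le0$.*

*(c) For type II, if $\|y\|\le1$ and $c\tau>1$, then $f(y,1/c)\le f(y,\tau)$.*

*Proof.* Part (a) follows from $\|y-u\|\le|1-\alpha|+\|y-\alpha u\|$, with equality at $\alpha=1$. For (b), use $\|y-\tau b\|\ge c\,\big||\tau|-\|y\|\big|$ together with $|1-c\tau|\ge1-c|\tau|$. When $\tau\le0$, use $|1-c\tau|=1+c|\tau|$ instead.

For $0\le t<\tau$, convexity gives

$$\|y-tb\|\le\frac t\tau\|y-\tau b\|+\Big(1-\frac t\tau\Big)\|y\|. \tag{4}$$

Taking $t=1/c$ proves (c), because $1-1/(c\tau)\le c\tau-1$. $\square$

These bounds already give an optimality test that allows individual points to violate dominance.

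**Corollary 1.** *For arbitrary data, Algorithm 1 is optimal if*

$$z^*\le\sum_i\Big(|x_{i1}|-\sum_{j>1}|x_{ij}|\Big)_+. \tag{5}$$

*This holds in particular if $\sum_i\sum_{j>1}|x_{ij}|\le\frac12\sum_i|x_{i1}|$.*

*Proof.* Apply Proposition 2 to each point by scaling, and by continuity if $x_{i1}=0$. A line of type I has error at least $z_1$, and a line of type II has error at least the right side of (5). For the last assertion, use $z^*\le z_1\le\sum_i\sum_{j>1}|x_{ij}|$. $\square$

### 2.2 Matrix Games Control the Size of Medians

Given $u\ne0$ and a nonempty list of points $y_i$, define a matrix $A(u)$ with one row for each point and one column for each $j$ with $u_j\ne0$. Its entry $a_{ij}$ is $1$ if $y_{ij}/u_j\ge1$, and $-1$ otherwise.

**Lemma 1.** *If $\operatorname{val}(A(u))\ge\gamma$, then some point satisfies*

$$\|y_i\|\ge\frac{1+\gamma}2\|u\|\qquad\text{and}\qquad\|y_i-u\|\le\|y_i\|-\gamma\|u\|.$$

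*Proof.* The probability vector $p_j=|u_j|/\|u\|$ gives a row $i$ with $\sum_ja_{ij}|u_j|\ge\gamma\|u\|$. For every column $j$,

$$|y_{ij}|\ge\tfrac12(1+a_{ij})|u_j|,\qquad|y_{ij}-u_j|\le|y_{ij}|-a_{ij}|u_j|.$$

Summing over the coordinates proves both claims. $\square$

**Corollary 2.** *Suppose a list of points of norm at most $\rho_k$ has at most $k-1$ members, or has at most $k-1$ coordinates. Then its median radius is at most one.*

*Proof.* Let $u=\operatorname{med}(w)\ne0$. By (M2), all entries of $w^TA(u)$ are positive. Hence $\operatorname{val}(A(u))\ge\gamma_{k-1}$, and Lemma 1 gives $\rho_k\ge\rho_k\|u\|$. $\square$

### 2.3 Multipliers Between Zero and One Can Be Made Equal

The triangle inequality shows that replacing $\alpha_ig$ by $g$ costs at most $\|g\|(1-\alpha_i)$. The next proposition shows that, if the common point is chosen optimally, $\|g\|$ can be replaced by a median radius.

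**Proposition 3.** *Let $0\le\alpha_1\le\dots\le\alpha_n\le1$ and $r=r(y_2,\dots,y_n)$. For every vector $g$ and all weights $w\ge0$,*

$$\min_u\sum_iw_i\|y_i-u\|\le\sum_iw_i\big(r(1-\alpha_i)+\|y_i-\alpha_ig\|\big). \tag{6}$$

*Proof.* Put $W_0=0$, $W_i=w_1+\dots+w_i$, and $W=W_n$. For $q\in(0,W]$, let $i(q)$ be the index with $W_{i(q)-1}<q\le W_{i(q)}$. Define weights $w^q$ by setting $w^q_1=0$ and, for $i\ge2$, letting $w_i^q$ be the length of $(W_{i-1},W_i]\cap(q,W]$. The vector $u^q=\operatorname{med}(w^q)$ is piecewise constant in $q$ and satisfies $\|u^q\|\le r$.

Fix a coordinate $j$. After changing its sign if necessary, assume $g_j\ge0$. For $t\in\mathbb R$, let

$$T=\{i:y_{ij}>t\},\qquad S=\{i:\alpha_ig_j>t\},$$

and write $w(\cdot)$ for the weight of a set. The distance between two reals is the measure of the set of $t$ that separate them. Moreover, a weighted median lies on a side of $t$ that carries at least half of the weight. Therefore

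$$\Delta_j:=\min_{u_j}\sum_iw_i|y_{ij}-u_j|-\sum_iw_i|y_{ij}-\alpha_ig_j|=\int_{\mathbb R}I(t)\,dt,$$

where $I(t)=\min\{w(T),w(T^c)\}-w(T\triangle S)$. Set $\sigma_i=1$ on $T$ and $\sigma_i=-1$ elsewhere. The two terms of the minimum give

$$I(t)\le\sum_{i\in S}w_i\sigma_i,\qquad I(t)\le-\sum_{i\notin S}w_i\sigma_i\le w(S^c). \tag{7}$$

Suppose $I(t)>0$. By (7), both $S$ and $S^c$ are nonempty. Hence $t<g_j$ and $S=\{\ell+1,\dots,n\}$ for some $\ell\ge1$, with $I(t)\le W_\ell$. The function $\Phi(q)=\sum_iw_i^q\sigma_i$ is 1-Lipschitz, and $\Phi(W_\ell)\ge I(t)$ by (7). It is therefore positive on the interval $(W_\ell-I(t),W_\ell)$. For $q$ in this interval, (M1) gives $u_j^q>t$, and $i(q)\le\ell$ gives $\alpha_{i(q)}g_j\le t$.

It follows that, for every $t$, $I(t)$ is at most the measure of

$$\big\{q\in(0,W]:\ \alpha_{i(q)}g_j\le t<\min\{u_j^q,g_j\}\big\}.$$

Integrating over $t$ and exchanging the integrals,

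$$\Delta_j\le\int_0^W\big(\min\{u_j^q,g_j\}-\alpha_{i(q)}g_j\big)_+\,dq\le\int_0^W(1-\alpha_{i(q)})|u_j^q|\,dq.$$

Summing over $j$ yields $\sum_j\Delta_j\le r\sum_iw_i(1-\alpha_i)$, which is (6). $\square$

## 3 Approximation of L1-Norm Best-Fit Lines for Dominated Data

In this section we determine how far from optimal Algorithm 1 can be. For $1/2\le\rho\le1$, define

$$h_\rho(s)=\frac\rho s+\frac{(s-1)(s-\rho)}{2\rho},\qquad R(\rho)=\frac{\rho}{\min_{1\le s\le2\rho}h_\rho(s)}.$$

The function $h_\rho$ is strictly convex, and $h_\rho(1)=h_\rho(2\rho)=\rho$. Thus $R(1/2)=1$, and $R(\rho)>1$ for $\rho>1/2$. We will use the identity

$$h_\rho(s)=a(1+\rho/s)+(1-a)(s-\rho),\qquad a=1-\frac s{2\rho}. \tag{8}$$

**Theorem 1.** *Let $1/2\le\rho\le1$. All $\rho$-dominated data satisfy $z_1\le R(\rho)\,\mathrm{OPT}$. The supremum of $F(v^*)/\mathrm{OPT}$ over $\rho$-dominated data of all sizes with $\mathrm{OPT}>0$ equals $R(\rho)$.*

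*Proof.* Write $R=R(\rho)$. If an optimal line has type I, then $z_1=\mathrm{OPT}$. Otherwise let $(c,b)$ define an optimal line. By (3) and Proposition 2(c), it suffices to find $t$ such that

$$\|y-tb\|\le Rf(y,\tau)\quad\text{whenever }\|y\|\le\rho\text{ and }c\tau\le1. \tag{9}$$

Put $\kappa=\|y-\tau b\|$, so that $f(y,\tau)=1-c\tau+\kappa$. If $Rc\ge1$, then $t=1/c$ works, because $\|y-tb\|\le\kappa+(1-c\tau)/c$. Assume $Rc<1$ and take

$$t=R(1+c\rho)-\rho=R-\rho(1-Rc).$$

Then $0\le t\le R$ and $ct\le1$. There are four cases.

*Case 1: $\tau\le0$.* Here $\|y-tb\|\le\|y\|+t\le R(1+c\|y\|)$, and Proposition 2(b) gives (9).

*Case 2: $0<\tau\le t$.* Here $\|y-tb\|\le\kappa+t-\tau\le\kappa+t(1-c\tau)$, which gives (9).

*Case 3: $t<\tau\le\rho$.* Here $\|y-tb\|\le\kappa+\tau-t$, and

$$\tau-t\le2\rho-R(1+c\rho)\le R(1-c\rho)\le R(1-c\tau).$$

*Case 4: $\tau>\max\{t,\rho\}$.* By (4), $\|y-tb\|\le(t/\tau)\kappa+(1-t/\tau)\rho$. Since $\kappa\ge\tau-\rho$ and $t/\tau\le R$, it is enough to compare this bound with $R(1-c\tau+\kappa)$ at $\kappa=\tau-\rho$. That is, we need

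$$\rho+t(1-2\rho/\tau)\le R(1-c\tau+\tau-\rho). \tag{10}$$

If $\tau\ge2\rho$, the left side is at most $\tau-\rho$, and (10) holds. Otherwise let $a=1-\tau/(2\rho)\in(0,1/2)$. Multiplying by $1-a$ and substituting for $t$ turns (10) into $\rho\le RG$, where

$$G=a(1+c\rho)+(1-a)(1-c\tau+\tau-\rho).$$

The quantity $G$ decreases in $c$, because $a\rho<(1-a)\tau$. If $\tau\ge1$, then $c\le1/\tau$ and (8) give $G\ge h_\rho(\tau)\ge\rho/R$. If $\tau<1$, then $c\le1$ gives $G\ge1+\rho-\tau>\rho$. This proves the upper bound.

For the lower bound we may assume $\rho>1/2$. Choose $s\in(1,2\rho)$ with $\rho/s=\ell/d$ for positive integers $\ell,d$, so that $d/2<\ell<d$. Let $a=1-s/(2\rho)$. Take all vectors $y\in\mathbb R^d$ with $\ell$ entries $s/d$ and the others zero, and share weight $1-a$ equally among them. Add the vector $-(\rho/d)\mathbf 1$ with weight $a+\epsilon$. All these vectors have norm $\rho$.

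In each coordinate, the positive, zero, and negative values have weights $1/2$, $1/2-a$, and $a+\epsilon$. For small $\epsilon>0$ the unique median is zero, so $z_1=F(e^1)=\rho(1+\epsilon)$.

If another coordinate is preserved, three disjoint groups of entries contribute to the error.

- Points that vanish in the preserved coordinate are sent to the origin. They contribute $(1/2-a)(1+\rho)$.
- The first coordinates of the other points contribute at least $\min_\theta\{\frac12|1-\theta s|+a|1+\theta\rho|\}=a(1+\rho/s)$, since $s/2>a\rho$.
- The normalized points that are positive in the preserved coordinate share one projection. In each of the remaining $d-1$ coordinates, a fraction $(d-\ell)/(d-1)\le1/2$ of them vanish. These entries contribute at least $(d-\ell)s/(2d)=(s-\rho)/2$.

The sum is $s+\rho/s-\rho\ge\rho(s+1/s-1)>\rho$. Hence Algorithm 1 returns $e^1$ for small $\epsilon$.

On the line defined by $(1,(s/d)\mathbf 1)$, use multiplier $1$ for the nonnegative normalized points and $-\rho/s$ for the last. By (8), $\mathrm{OPT}\le h_\rho(s)+2\epsilon$. Now let $\epsilon\to0$ and let $s$ approach the minimizer of $h_\rho$. $\square$

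For $\rho=1$, the minimizer is the real root of $s^3=s^2+1$, and $R(1)=1.26469\ldots$. Since $R$ is continuous, this is also the supremum under the strict dominance assumed by Brooks and Dulá.

## 4 Sharp Conditions for Finding an L1-Norm Best-Fit Line

We first treat nonnegative data, where Proposition 3 applies directly. We then account for negative multipliers to obtain the exact threshold, and finally show that no efficient algorithm can improve on its limit unless P = NP.

### 4.1 For Nonnegative Data, the Medians Decide

**Theorem 2.** *Let $y_1,\dots,y_n\ge0$. If $r(y_1,\dots,y_n)\le1$, then the points $w_i(1,y_i)$ satisfy $z_1=\mathrm{OPT}$ for every $w\ge0$. If some $y_i=0$, the converse also holds.*

*Proof.* Suppose $r\le1$. Placing all weight on one point shows that $\|y_i\|\le1$. Taking absolute values of $v$ and of the multipliers cannot increase the error, so some optimal $v$ is nonnegative. If it has type I, we are done. If it has type II with $c=0$, then $\mathrm{OPT}\ge\sum_iw_i\ge\sum_iw_i\|y_i\|\ge z_1$.

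Otherwise, Proposition 2(c) gives optimal multipliers $\tau_i\in[0,1/c]$. Sort them and apply Proposition 3 with $\alpha_i=c\tau_i$ and $g=b/c$. The result is $z_1\le\sum_iw_if(y_i,\tau_i)=\mathrm{OPT}$.

For the converse, suppose $u=\operatorname{med}(w)$ has $\|u\|>1$. Slightly increase the weight of the point with $y_i=0$. By (M2), $u$ remains a coordinatewise median, so it still attains $z_1$. On the line defined by $(1,u)$, changing that point's multiplier from $1$ to $0$ lowers its normalized error from $\|u\|$ to $1$. Hence $\mathrm{OPT}<z_1$. $\square$

For example, if nonnegative vectors $y_i$ form a chain in the coordinatewise order, then $r=\max_i\|y_i\|$. For such data, $\rho\le1$ suffices in every dimension.

### 4.2 The Threshold Is the Value of a Game

The following theorem is our main result. Its proof combines Propositions 1–3 with Lemma 1 and Corollary 2.

**Theorem 3.** *Let $k=\min\{m,n\}\ge2$.*

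*(a) Every $\rho_k$-dominated set of $n$ points in $\mathbb R^m$ satisfies $z_1=\mathrm{OPT}$. In particular, Algorithm 1 returns an L1-norm best-fit line.*

*(b) If $\rho_k<\rho\le1$, there is a $\rho$-dominated set of $n$ points in $\mathbb R^m$ for which Algorithm 1 returns a line that is not optimal, however ties are broken.*

*Proof.* Write $\gamma=\gamma_{k-1}=2\rho_k-1$.

(a) Let $\rho=\rho_k$. We show that for every line $v$ there is a vector $u$ with

$$\|y_i-u\|\le\phi_v(y_i),\qquad i=1,\dots,n. \tag{11}$$

By (3), this gives $z_1\le F(v)$ for every $v$.

For type I, (11) is Proposition 2(a). For type II with $c=0$, take $u=0$. In the remaining case, choose minimizers $\tau_i\le1/c$ of $f(y_i,\cdot)$, and define

$$P=\{i:\tau_i\ge0\},\qquad C=\{u:\|y_i-u\|\le\phi_v(y_i)\text{ for all }i\in P\}.$$

*The set $C$ is nonempty.* Otherwise, linear programming duality gives weights $\mu_i\ge0$, $i\in P$, with

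$$\min_u\sum_{i\in P}\mu_i\|y_i-u\|>\sum_{i\in P}\mu_i\phi_v(y_i).$$

Apply Proposition 3 to the points of $P$, sorted by $\alpha_i=c\tau_i$, with $g=b/c$. The median radius in (6) involves at most $n-1$ points with $m-1$ coordinates, so it is at most one by Corollary 2. Then (6) contradicts the last inequality.

If $P$ contains every index, (11) follows. Assume $|P|\le n-1$, and let $u$ be an element of $C$ of least norm. We claim that

$$\|u\|\le1-\rho(1-c). \tag{12}$$

This is clear if $u=0$. If $u\ne0$, some constraint of $C$ is tight at $u$, since otherwise $u$ could be shrunk. Form $A(u)$ from the points whose constraints are tight.

Suppose $\operatorname{val}(A(u))\le0$, and choose a probability vector $p$ with $A(u)p\le0$. Move each nonzero $u_j$ toward zero by $\epsilon p_j$. For small $\epsilon>0$, the distance to a tight point $y_i$ changes by exactly $\epsilon(A(u)p)_i\le0$, and the other constraints remain satisfied. The norm falls by $\epsilon$, a contradiction.

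The value is therefore positive. As $A(u)$ has at most $n-1$ rows and $m-1$ columns, the value is at least $\gamma$. Lemma 1 and Proposition 2(b) give a tight point with

$$1-c\rho\le\phi_v(y_i)=\|y_i-u\|\le\rho-\gamma\|u\|.$$

Thus $\gamma\|u\|\le\gamma-\rho(1-c)$. Since $0<\gamma\le1$, (12) follows.

Finally, if $i\notin P$, then $\tau_i<0$. By (12) and Proposition 2(b),

$$\|y_i-u\|\le\|y_i\|+1-\rho(1-c)\le1+c\|y_i\|\le\phi_v(y_i).$$

This completes the proof of (11).

(b) Put $\theta=\rho_k$ and $s=\rho/\theta>1$. Proposition 1 supplies a $\pm1$ matrix $B$ of order at most $k-1$ and probability vectors with $Bp=\gamma\mathbf 1$ and $\lambda^TB=\gamma\mathbf 1^T$. Consequently, the positive entries of every row have $p$-weight $\theta$, and those of every column have $\lambda$-weight $\theta$.

For each row $i$, create a point of weight $\lambda_i$, with $y_{ij}=sp_j$ if $B_{ij}=1$ and $y_{ij}=0$ otherwise. Then $\|y_i\|=s\theta=\rho$. Add the point $y=0$ with weight $\gamma+\epsilon$, where $0<\epsilon<\gamma(s-1)$. To reach size $n\times m$, append zero coordinates and split the last weight among copies of that point.

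In each coordinate of the $y_i$, the value zero has weight at least $1-\theta+\gamma+\epsilon=\theta+\epsilon$, and the other values have weight at most $\theta$. The unique median is zero, so $z_1=F(e^1)=\rho$. If a coordinate $j\ne1$ is preserved, the points that vanish there are sent to the origin, and

$$z_j\ge(1-\theta)(1+\rho)+\gamma+\epsilon=\theta+(1-\theta)\rho+\epsilon>\rho.$$

Algorithm 1 therefore returns $e^1$. On the line defined by $(1,sp)$, use multiplier $1$ for the normalized points coming from $B$ and multiplier $0$ for the rest. This gives

$$\mathrm{OPT}\le s(1-\theta)+\gamma+\epsilon=\rho-\gamma(s-1)+\epsilon<F(e^1).\qquad\square$$

We now evaluate the thresholds.

**Proposition 4.** *The values of $\rho_2,\dots,\rho_7$ are $1,\,1,\,2/3,\,3/5,\,5/9,\,9/17$. In general,*

$$2^{k-3}k^{-k/2}\le\rho_k-\tfrac12\le2^{(2+o(1))k}k^{-k/2}.$$

*Proof.* Let $\gamma=\gamma_{k-1}$, and take $B$ of order $\ell\le k-1$ as in Proposition 1. Then

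$$\det\begin{pmatrix}B&\mathbf 1\\-\mathbf 1^T&1\end{pmatrix}=(1+1/\gamma)\det B.$$

The determinant of $B$ is a nonzero multiple of $2^{\ell-1}$. Hence $1+1/\gamma\le D_{\ell+1}/2^{\ell-1}$, where $D_q$ is the largest determinant of a $\pm1$ matrix of order $q$. Hadamard's inequality $D_q\le q^{q/2}$ gives the general lower bound.

The known values $D_2,\dots,D_7=2,4,16,48,160,576$ [Brenner and Cummings, 1972] show that $\gamma_1,\dots,\gamma_6$ are at least $1,1,1/3,1/5,1/9,1/17$. The matrix $(1)$ attains the first two bounds, and the following matrices attain the rest. Each row is listed by the columns in which it equals $+1$.

| Order | Rows | Row weights | Column weights | Value |
|---|---|---|---|---|
| 3 | 12, 13, 23 | 1,1,1 | 1,1,1 | 1/3 |
| 4 | 12, 13, 14, 234 | 1,1,1,2 | 2,1,1,1 | 1/5 |
| 5 | 12, 13, 145, 234, 235 | 1,1,3,2,2 | 3,2,2,1,1 | 1/9 |
| 6 | 12, 136, 145, 234, 235, 2456 | 1,5,3,2,2,4 | 5,4,3,2,2,1 | 1/17 |

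With these weights, every signed row sum and column sum equals one, which verifies the values.

For the upper bound, Alon and Vũ [1997] construct a nonsingular $\pm1$ matrix $B$ of each order $\ell$ whose inverse has an entry of magnitude $\chi\ge\ell^{\ell/2}2^{-(2+o(1))\ell}$. Following Hansen et al. [2013, Section 3.1], change signs of rows and columns to maximize $\mathbf 1^TB^{-1}\mathbf 1$. The maximum is at least $\chi$, and maximality forces $B^{-1}\mathbf 1\ge0$ and $\mathbf 1^TB^{-1}\ge0$. Normalizing these vectors shows that $0<\operatorname{val}(B)\le1/\chi$. Take $\ell=k-1$. $\square$

### 4.3 Dominance Beyond One Half Does Not Make the Problem Easy

By Corollary 1, problem (1) is solved in $O(nm)$ arithmetic operations when $\rho\le1/2$. The next theorem shows that this constant is best possible among polynomial-time algorithms, unless P = NP.

**Theorem 4.** *Deciding whether $\mathrm{OPT}$ is at most a given rational number is NP-hard for rational $(1/2+1/m)$-dominated data. It is also NP-hard for $\rho$-dominated data, for every fixed $\rho>1/2$.*

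*Proof.* Let $M\in\{-1,1\}^{N\times L}$ have rows $M_\nu$. Gillis and Vavasis [2018, Theorems 2 and 3] show that computing $\mathrm{OPT}(M)$ is NP-hard, and that some optimal approximation has the form $\xi\eta^T$ with $\pm1$ vectors $\xi,\eta$.

Choose an odd integer $d=2\ell-1\ge2(L+1)$ with $d=O(L)$, and set

$$b=\mathbf 1/d\in\mathbb R^d,\qquad\delta=\frac1{80dL},\qquad H=36N.$$

Let $y_1,\dots,y_d$ be the cyclic shifts of the vector with $\ell$ entries $1/d$ followed by $\ell-1$ zeros. The data $X$ consist of $2d$ *heavy* points and $N$ *light* points, respectively

$$H(1,\ y_i,\ \pm\delta\mathbf 1)\qquad\text{and}\qquad(1,\ -b/2,\ \delta M_\nu/2).$$

The dimension is $m=1+d+L\le3d/2$, and the dominance ratio is at most $\ell/d+\delta L\le1/2+1/m$. For fixed $\rho>1/2$, also require $d\ge1/(\rho-1/2)$. It remains to prove

$$\mathrm{OPT}(X)=2H(\ell-1+d\delta L)+\frac{3N}2+\frac\delta2\mathrm{OPT}(M). \tag{13}$$

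The line defined by $(1,b,\delta\eta)$ attains the right side, with multipliers $H$ for the heavy points and $\xi_\nu/2$ for the light points.

For the reverse inequality, take an optimal line $(V,g)$, where $V\in\mathbb R^{1+d}$. The last $L$ coordinates of the light points contribute at least $(\delta/2)\mathrm{OPT}(M)$. If $V=0$, the other entries contribute at least $2Hd+3N/2$, which suffices. Otherwise scale so that $V=(c,u)$ has type I, with $c=1$, or type II. Put

$$D=\|V-(1,b)\|=1-c+\|u-b\|.$$

Every normalized point has norm at most $2$, and $\|V\|\ge1$. Comparison with multiplier zero shows that the optimal multipliers of normalized points have magnitude at most $4$.

Fix one of the two signs in the heavy points. Let $\beta_1,\dots,\beta_d$ be the corresponding normalized multipliers, and put

$$E=\sum_{i=1}^d\|(1,y_i)-\beta_iV\|-(\ell-1).$$

Coordinate by coordinate, $\sum_i\|y_i-u\|\ge\ell-1+\|u-b\|$. Replacing $V$ by $(1,u)$ and using Proposition 2(a) therefore gives $\|u-b\|\le E+4d(1-c)$. For type II, Proposition 2(b) also gives $\ell(1-c)\le E$. For either type, it follows that

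$$D\le9E. \tag{14}$$

Next, direct calculation shows $\|(1,y_i)-\beta(1,b)\|\ge(\ell-1)/d+|1-\beta|$. Replacing $V$ by $(1,b)$ thus gives

$$\sum_i|1-\beta_i|\le E+4dD\le37dE. \tag{15}$$

For all real $\beta,\beta',t$,

$$|1-\beta t|+|1+\beta't|\ge2-\Delta,\qquad\Delta=|1-\beta|+|1-\beta'|. \tag{16}$$

This is trivial if $\Delta>2$. Otherwise the left side is at least $2\max\{1,|t|\}-\Delta|t|\ge2-\Delta$.

Let $E_+$ and $E_-$ be the values of $E$ for the two signs. Apply (16), with $t=g_j/\delta$, to each pair of heavy points and each of the last $L$ coordinates. By (15) and then (14), the total error of the heavy points is at least

$$2H(\ell-1+d\delta L)+H(1-37d\delta L)(E_++E_-)\ \ge\ 2H(\ell-1+d\delta L)+\frac{HD}9.$$

By Proposition 2(a), $(1,-b/2)$ is at distance $3/2$ from the line defined by $(1,b)$. The first $1+d$ coordinates of the light points therefore contribute at least $N(3/2-4D)$. Since $H/9=4N$, adding the three contributions proves (13). $\square$

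## 5 Conclusions

A common dominating coordinate does not by itself make the weighted-median line optimal, because a median of dominated points need not be dominated. For $\rho\le1$, the dominance that is needed is determined exactly, for every number of points and every dimension, by the smallest positive value of a $\pm1$ game. The threshold is one when $\min\{m,n\}\le3$, and it approaches one half faster than exponentially.

The limit one half also separates linear-time solvability from NP-hardness when $\rho$ is fixed. Between one half and one, $m-1$ weighted medians still give a line whose error is within the tight factor $R(\rho)<1.265$ of the optimum. We have not determined the tight factor for $\rho>1$, or the corresponding thresholds for subspaces of higher dimension.
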